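\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem*{sa}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Stability without detectability for controllable optimal control problems on compact sets with small random time-dependent costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic time-varying discrete-time systems on a compact state set. Any state can be steered to any other in a fixed number of steps, at a least cost that is uniformly continuous in the two states. Neither detectability nor convexity is assumed. A smooth random time-dependent term of size $\eps$, whose law does not depend on the plant or its cost, is added to the stage cost. We prove that the optimal cost then decouples its initial and terminal states, to any fixed accuracy, within $O(\eps^{-2})$ steps, and that this order is sharp. The optimal closed loop is uniformly globally asymptotically stable in the mean. Its settling time is polynomial in $1/\eps$ when the least steering cost is H\"older continuous. For smooth problems in chain form with box constraints, stability holds almost surely, with an exponential rate of order at least $\eps$ after a polynomial transient. The degrees of these polynomials depend on the state dimension.
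\end{abstract}

\section{Introduction}

Optimal inputs need not stabilize a plant. For time-varying systems with time-dependent costs, Benahmed et al.\ \cite{source} proved stability under conditions of stabilizability and detectability, extending \cite{grimm,postoyan}. Detectability requires the stage cost to single out the attractor. Strict dissipativity plays the same role for economic costs \cite{gruene}. These properties are hard to check for nonconvex problems, and they can fail robustly. When the best regime of a time-invariant problem is periodic, two optimal solutions may stay out of phase forever, and no small time-invariant change of the cost need prevent this. In \cite{source}, the dependence of the cost on time is a difficulty to be overcome. We ask whether it can instead replace detectability, and how fast it then acts.

We add to an arbitrary nominal stage cost a function of the state of size $\eps$, drawn independently at each time from one fixed law. The plant remains deterministic and the optimizer knows the draw. The state set is compact, and the only structural hypothesis is controllability with a uniformly continuous steering cost (Condition~\ref{c:ctrl}). Hard constraints, nonsmooth costs and nonholonomic dynamics are allowed. We prove three results.
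\begin{itemize}
\item The optimal cost over $N$ steps is, up to an error $\delta$, a function of the initial state plus a function of the terminal state, except with probability $2e^{-c(\delta)\eps^2N}$ (Theorem~\ref{t:forget}). The factor $\eps^2$ cannot be improved.
\item One optimal solution is uniformly globally asymptotically stable in the mean. The settling time is polynomial in $1/\eps$ if the steering cost is H\"older continuous (Theorem~\ref{t:mean}).
\item For smooth problems in chain form with box constraints (Condition~\ref{c:smooth}), the stability estimate sought in \cite[Problem~1]{source} holds almost surely around that solution. The exponential rate is at least $c\eps$, after a transient polynomial in $1/\eps$ (Theorem~\ref{t:exp}).
\end{itemize}

Two lines of earlier work are close. Zaslavski proved turnpike properties for residual sets of nonautonomous costs \cite{zaslavski}; such results give no probability or convergence time for a perturbation chosen without knowledge of the problem. For randomly forced mechanical systems on a torus, convergence of minimizers was proved in \cite{ekms,ik}, and exponential convergence in every dimension in \cite{kz,ikz}. These papers treat fully actuated, unconstrained systems with stationary forcing, and the rate in \cite{ikz} is not estimated in terms of the forcing amplitude. Their forcing has finitely many modes whereas ours has infinitely many, so our theorems do not contain theirs. The scale $\eps^{-2}$ is the one predicted by Imry and Ma \cite{imryma} for one-dimensional random-field systems. The general rigorous versions of their argument \cite{aw,dhp} shift the random field in a deterministic direction and control spatial averages. The main new step here is to shift it in a direction computed from the past, namely the difference of two cost-to-come functions.

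Section~\ref{s:prel} fixes the notation. Section~\ref{s:obj} states the problem and Section~\ref{s:cond} the conditions. Section~\ref{s:stab} proves the general stability properties, and Section~\ref{s:exp} the exponential rate. Examples and conclusions follow in Sections~\ref{s:ex} and~\ref{s:concl}.

\section{Preliminaries}\label{s:prel}

Times are non-negative integers, and $|\cdot|$ is the Euclidean norm. We write $\osc h=\sup h-\inf h$. A \emph{modulus} is a continuous, concave, non-decreasing function $\mu:\R_{\ge0}\to\R_{\ge0}$ with $\mu(0)=0$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. Probabilities and expectations of suprema over solutions are understood as outer ones.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on the state dimension $n$ and on the quantities $T,\mu,K$ of Section~\ref{s:cond}. They never depend on $\eps$ or on time.

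We use three standard facts.
\begin{itemize}
\item[(F1)] If a function of $L$ independent arguments changes by at most $\delta$ when one argument is changed, its variance is at most $L\delta^2$ \cite{blm}.
\item[(F2)] For each $m\ge1$ there is an even non-negative trigonometric polynomial of degree at most $m$, the Jackson kernel, with integral $1$ and first absolute moment at most $C/m$ over a period centered at $0$ \cite{devore}.
\item[(F3)] A convex function $\Phi:\R^D\to\R$ has a second-order Taylor expansion almost everywhere, and $\int_A\det\nabla^2\Phi\le\operatorname{vol}\partial\Phi(A)$ for every cube $A$ \cite{mccann}.
\end{itemize}

\section{Objective}\label{s:obj}

\subsection{System and cost function}

The plant is
\begin{equation}\label{e:plant}
x_{k+1}=f(x_k,u_k,k),\qquad x_k\in X,\quad u_k\in\mathcal U(x_k,k),
\end{equation}
where $X$ is non-empty and compact. After scaling, $X\subset[-1,1]^n$. We fix a point $o\in X$. The nominal stage cost $\ell(x,k,u)$ may have either sign. The cost of a transition between two states of $X$ is
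\[
\Lambda_k(x,y)=\inf\{\ell(x,k,u):u\in\mathcal U(x,k),\ f(x,u,k)=y\},\qquad\inf\emptyset=\infty .
\]

\begin{sa}
Each $\Lambda_k$ is lower semicontinuous with values in $\R\cup\{\infty\}$, and the infimum is attained when it is finite.
\end{sa}

This holds, for instance, if $f$ and $\ell$ are continuous and the admissible state-input pairs form a compact set at each time. A \emph{trajectory} is a sequence in $X$ all of whose transitions have finite cost.

Let $\eps\in(0,1]$. The inputs minimize the perturbed stage cost $\ell(x,k,u)+\zeta_k(x)$, where
\begin{equation}\label{e:noise}
\zeta_k(x)=\eps\Big(\eta_k^\top x+\sum_{\nu\in\mathbb Z_{\ge0}^n}w_\nu\,\xi_{k,\nu}\,e_\nu(x)\Big),\qquad
e_\nu(x)=\prod_{i=1}^n\cos\frac{\pi\nu_i(x_i+1)}2,
\end{equation}
and $w_\nu=(1+\max_i\nu_i)^{-n-4}$. The vectors $\eta_k$ are uniform on $[-1,1]^n$. The scalars $\xi_{k,\nu}$ have the density $\rho$ proportional to $(1-s^2)^4$ on $[-1,1]$. All these variables are independent. Every realization satisfies $\|\zeta_k\|_{C^3}\le C\eps$.

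\subsection{Problem formulation}

For a trajectory $z$ on $[a,b]$, put
\[
J_{a,b}(z)=\sum_{k=a}^{b-1}\Lambda_k(z_k,z_{k+1})+\sum_{k=a+1}^{b-1}\zeta_k(z_k),\qquad
S_{a,b}(x,y)=\min_{z_a=x,\ z_b=y}J_{a,b}(z).
\]
The term $\zeta_a(z_a)$ is omitted because it does not affect the choice of inputs. For $a<k<b$,
\begin{equation}\label{e:dp}
S_{a,b}(x,y)=\min_{z\in X}\,\big[S_{a,k}(x,z)+\zeta_k(z)+S_{k,b}(z,y)\big].
\end{equation}
A trajectory is \emph{minimal} on $[a,b]$ if it attains $S_{a,b}$ for its own end states.

The infinite-horizon cost generally diverges. We therefore call a trajectory on $[\tau,\infty)$ an \emph{optimal solution} if it is minimal on every finite subinterval. This includes the minimizers of a finite total cost, as well as overtaking optimal trajectories.

\begin{problem}\label{p:main}
Give conditions on $f$ and $\ell$, involving no detectability, under which there is an optimal solution $\bar x$ such that every optimal solution $x$ obeys a $\mathcal{KL}$ estimate
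\[
|x_k-\bar x_k|\le\beta_\tau(|x_\tau-\bar x_\tau|,k-\tau),
\]
in the mean or almost surely. Determine how the convergence time depends on $\eps$.
\end{problem}

In the error coordinate $x_k-\bar x_k$, the almost sure estimate is that of \cite[Problem~1]{source}. The difference is that the attractor must now be found.

\section{Controllability and smoothness conditions}\label{s:cond}

\begin{condition}\label{c:ctrl}
There are an integer $T\ge1$ and a modulus $\mu$ such that, for every $k$, every $\eps\in(0,1]$ and every realization of \eqref{e:noise}, $S_{k,k+T}$ is finite on $X\times X$ and
\[
|S_{k,k+T}(x,y)-S_{k,k+T}(x',y')|\le\mu(|x-x'|)+\mu(|y-y'|).
\]
\end{condition}

By \eqref{e:dp}, the same holds for $S_{a,b}$ whenever $b-a\ge T$. We put $\bar\mu=\mu(2\sqrt n)$. For $T=1$ the condition concerns $\Lambda_k$ alone. For general $T$, it can be checked without reference to the perturbation as follows.

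\begin{lemma}\label{l:suff}
Let $\mu_1,\mu_2$ be moduli, and suppose the following for every $k$.
\begin{itemize}
\item[(i)] $\ell(\cdot,k,\cdot)$ has modulus $\mu_1$ on the admissible state-input pairs.
\item[(ii)] Any $x,y\in X$ are joined by an admissible state-input sequence on $[k,k+T]$.
\item[(iii)] For all $x',y'\in X$, every such sequence is within distance $\mu_2(|x-x'|+|y-y'|)$ of one joining $x'$ to $y'$.
\end{itemize}
Then Condition~\ref{c:ctrl} holds with $\mu=T(\mu_1\circ\mu_2+C\mu_2)$, where $C$ depends only on $n$.
\end{lemma}

\begin{proof}
Apply (iii) to a sequence attaining $S_{k,k+T}(x,y)$. At each step the nominal cost changes by at most $\mu_1\circ\mu_2$, and the perturbation by at most $C\mu_2$, both evaluated at $|x-x'|+|y-y'|$. Moduli are subadditive, and the roles of $(x,y)$ and $(x',y')$ can be exchanged.
\end{proof}

The next condition is needed only for the exponential rate.

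\begin{condition}\label{c:smooth}
We have $n=Td$ and $X=[-1,1]^n$. The trajectories are exactly the sequences $x_k=(y_k,\dots,y_{k+T-1})$ with $y_k\in[-1,1]^d$. Moreover $\Lambda_k(x_k,x_{k+1})$ is a $C^3$ function of $(y_k,\dots,y_{k+T})$, whose derivatives of orders one to three are bounded by a constant $K$ independent of $k$.
\end{condition}

This chain form covers fully actuated systems ($T=1$) and discretized mechanical systems with position constraints ($T=2$). The box constraints may be active. Two states $T$ steps apart determine the trajectory between them, so Condition~\ref{c:smooth} implies Condition~\ref{c:ctrl} with $\mu(r)=Cr$.

\section{Stability properties}\label{s:stab}

Condition~\ref{c:ctrl} is assumed throughout this section. We first estimate how much the optimal cost couples its two end states. We then turn this estimate into the decrease of a Lyapunov-like function.

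\subsection{Coupling between the end states}

For $b-a\ge T$, define
\[
\Delta_{a,b}=\max_{x,x',y,y'\in X}\big[S_{a,b}(x,y)+S_{a,b}(x',y')-S_{a,b}(x,y')-S_{a,b}(x',y)\big].
\]
This is the min-plus analogue of Birkhoff's projective diameter. It lies in $[0,2\bar\mu]$ and depends only on $\zeta_{a+1},\dots,\zeta_{b-1}$.

\begin{lemma}\label{l:osc}
Let $\psi_i(y)=\min_x[\chi_i(x)+S_{a,b}(x,y)]$ for $i=1,2$, where $\chi_i$ is lower semicontinuous and not identically $\infty$. Then $\osc(\psi_1-\psi_2)\le\Delta_{a,b}$. The same holds with the two arguments of $S_{a,b}$ exchanged. Consequently, $\Delta_{a,b}$ does not increase when $[a,b]$ is enlarged.
\end{lemma}

\begin{proof}
Let $x'$ attain $\psi_1(y')$ and let $x$ attain $\psi_2(y)$. Then
\[
\psi_1(y)-\psi_1(y')\le S_{a,b}(x',y)-S_{a,b}(x',y'),\qquad
\psi_2(y')-\psi_2(y)\le S_{a,b}(x,y')-S_{a,b}(x,y).
\]
Adding these inequalities gives the first claim, and the second is symmetric. The last follows from \eqref{e:dp}.
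\end{proof}

The next proposition is the core of the paper. Comparing two opposite shifts, so that first-order terms cancel, is an idea from Pfister's proof of the Mermin--Wagner theorem \cite{pfister}. Our shift depends on the past, as in Girsanov's theorem.

\begin{proposition}\label{p:block}
Fix $x,x'\in X$ and a time $a$, and put $h_k=S_{a,k}(x,\cdot)-S_{a,k}(x',\cdot)$ for $k\ge a+T$. Then $\osc h_k$ is non-increasing in $k$. For all $j\ge a+T$, integers $L,m\ge1$ and $\theta\in(0,1]$,
\begin{equation}\label{e:block}
\E\big[\osc h_{j+L}\ \big|\ \zeta_k,\ k<j\big]\le C\Big(\mu(1/m)+\theta m^{3n+8}+\frac1{\theta\eps\sqrt L}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $b=j+L$.

\emph{Step 1: two trajectories separated by $h_k$.} Let $z$ be a minimal trajectory on $[a,b]$ from $x$ to a minimizer of $h_b$. Let $z'$ be a minimal trajectory from $x'$ to a maximizer of $h_b$. For $j\le k<b$, the point $z_k$ attains the minimum in \eqref{e:dp} for $S_{a,b}(x,z_b)$, and it is a competitor for $S_{a,b}(x',z_b)$. Hence $h_k(z_k)\le h_b(z_b)$. Arguing in the same way for $z'$, we get
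\begin{equation}\label{e:sep}
h_k(z_k)\le\min h_b\le\max h_b\le h_k(z'_k),\qquad j\le k<b .
\end{equation}
In particular, the intervals $[\min h_k,\max h_k]$ are nested and $\osc h_k$ is non-increasing.

\emph{Step 2: the shift.} The function $h_k-h_k(o)$ has modulus $2\mu$ and is bounded by $2\bar\mu$. Extend it to $[-1,1]^n$ by the formula $v\mapsto\min_{y\in X}[h_k(y)-h_k(o)+2\mu(|v-y|)]$, which has the same modulus. Extend it to $\R^n$ by reflections, and convolve it in each variable with the kernel of (F2). This gives
\[
g_k=\sum_{\max_i\nu_i\le m}g_{k,\nu}e_\nu,\qquad
\max_X|g_k-h_k+h_k(o)|\le C\mu(1/m),\qquad \|g_k\|_\infty\le C,\quad |g_{k,\nu}|\le C .
\]

We condition on all the random variables except
\[
\xi=(\xi_{k,\nu}:\ j\le k<b,\ \max\nolimits_i\nu_i\le m),
\]
and denote by $\varrho$ the product density of $\xi$. Put $\gamma_{k,\nu}(\xi)=g_{k,\nu}/w_\nu$. Outside the support of $\varrho$, define $\gamma$ by first clipping each coordinate of $\xi$ to $[-1,1]$.

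The coefficient $\gamma_{k,\nu}$ depends only on coordinates with times before $k$. It is bounded by a deterministic number $\bar\gamma=Cm^{n+4}\ge1$. Put
\[
\Sigma^2=L(m+1)^n\bar\gamma^2,\qquad\text{so that}\qquad L\le\Sigma^2\le CLm^{3n+8}.
\]
For real $t$, the map $\Psi_t(\xi)=\xi+t\gamma(\xi)$ is triangular in time. It is therefore a bijection that preserves Lebesgue measure. Its effect on the cost is to add $t\eps g_k$ to $\zeta_k$ for $j\le k<b$.

Let $F(\xi)=\min_{X\times X}S_{a,b}$, which is defined for all real $\xi$. By (F1), applied with one argument for each time, and by the bound on $g_k$,
\begin{equation}\label{e:F}
\operatorname{Var}F\le C\eps^2L,\qquad|F\circ\Psi_t-F|\le C|t|\eps L .
\end{equation}

\emph{Step 3: a lower bound on a second difference.} Put $s=\theta/\sqrt L$, and let $\xi$ lie in the support of $\varrho$. Both $z$ and $z'$ cost at most $F+2\bar\mu$. Use $z$ as a competitor for $F\circ\Psi_s$ and $z'$ as a competitor for $F\circ\Psi_{-s}$. Together with \eqref{e:sep}, this gives
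\begin{equation}\label{e:lower}
\begin{aligned}
2F-F\circ\Psi_s-F\circ\Psi_{-s}&\ge s\eps\sum_{k=j}^{b-1}\big(g_k(z'_k)-g_k(z_k)\big)-4\bar\mu\\
&\ge s\eps L\big(\osc h_b-C\mu(1/m)\big)-4\bar\mu .
\end{aligned}
\end{equation}

\emph{Step 4: an upper bound on its mean.} Put $\varrho_t=\varrho\circ\Psi_t$, a probability density. Under $\varrho_t$, the coordinates of $\xi'=\Psi_t(\xi)$ are independent with density $\rho$. Order the indices $i=(k,\nu)$ by time first. Then $\gamma_i$ is a function of the $\xi'_{i'}$ with $i'<i$. With $\alpha_i=\gamma_i\,(\rho'/\rho)(\xi'_i)$,
\[
\partial_t\varrho_t=\varrho_t\sum_i\alpha_i,\qquad
\partial_t^2\varrho_t=\varrho_t\Big(2\sum_i\alpha_i\sum_{i'<i}\alpha_{i'}+\sum_i\gamma_i^2\,\frac{\rho''}{\rho}(\xi'_i)\Big).
\]
Both derivatives vanish where $\varrho_t=0$.

Under $\rho$, the functions $\rho'/\rho$ and $\rho''/\rho$ have zero mean and finite variance. The three sums over $i$ are therefore sums of martingale differences. By orthogonality,
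\begin{equation}\label{e:score}
\|\partial_t\varrho_t/\varrho_t\|_{L^2(\varrho_t)}\le C\Sigma,\qquad
\|\partial_t^2\varrho_t/\varrho_t\|_{L^2(\varrho_t)}\le C\Sigma^2 .
\end{equation}

Since $\Psi_t$ preserves volume, $\E F=\int(F\circ\Psi_t)\varrho_t$. It follows that
\[
\E[2F-F\circ\Psi_s-F\circ\Psi_{-s}]
=\int(F-\E F)(\varrho_s+\varrho_{-s}-2\varrho)+\sum_{t=\pm s}\int(F\circ\Psi_t-F)(\varrho_t-\varrho).
\]
For $|t|\le s$, \eqref{e:F} gives
\[
\|F-\E F\|_{L^2(\varrho_t)}\le\|F\circ\Psi_t-\E F\|_{L^2(\varrho_t)}+Cs\eps L\le C\eps\sqrt L .
\]
We have $\varrho_s+\varrho_{-s}-2\varrho=\int_{-s}^s(s-|t|)\,\partial_t^2\varrho_t\,dt$. By \eqref{e:score} and the Cauchy--Schwarz inequality, the first integral is thus at most $Cs^2\eps\sqrt L\,\Sigma^2$. Also $\|\varrho_{\pm s}-\varrho\|_{L^1}\le Cs\Sigma$, so the other two are at most $Cs^2\eps L\Sigma$. Hence
\begin{equation}\label{e:upper}
\E[2F-F\circ\Psi_s-F\circ\Psi_{-s}]\le Cs^2\eps L^{3/2}m^{3n+8}.
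\end{equation}
Combine \eqref{e:lower} with \eqref{e:upper} and divide by $s\eps L=\theta\eps\sqrt L$. Averaging over the conditioned variables with times $k\ge j$ gives \eqref{e:block}.
\end{proof}

\begin{theorem}\label{t:forget}
Suppose Condition~\ref{c:ctrl} holds. For each $\delta\in(0,1]$ there is $c(\delta)>0$, depending only on $\delta,n,T,\mu$, such that for all $\eps\in(0,1]$, $a\ge0$ and $N\ge T$,
\begin{equation}\label{e:forget}
\Prob(\Delta_{a,a+N}>\delta)\le2\exp\big(-c(\delta)\,\eps^2N\big).
\end{equation}
If $\mu(r)\le Cr^\alpha$ with $\alpha\in(0,1]$, one can take $c(\delta)=c\,\delta^q$ with $q=4+(6n+17)/\alpha$.
\end{theorem}

\begin{proof}
Let $C_0\ge1$ be a constant for which \eqref{e:block} holds. Take the least $m$ with $24C_0\mu(1/m)\le\delta$, and put
\[
\theta=\frac{\delta}{24C_0m^{3n+8}},\qquad
L=T+\Big\lceil\Big(\frac{24C_0}{\theta\eps\delta}\Big)^2\Big\rceil\le Cm^{6n+16}\delta^{-4}\eps^{-2}.
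\]
The right side of \eqref{e:block} is then at most $\delta/8$. So in each block of $L$ steps, whatever the past, $\osc h$ ends up at most $\delta/4$ with conditional probability at least $1/2$. It never increases. Therefore, for fixed $x$ and $x'=o$,
\[
\Prob(\osc h_{a+N}>\delta/4)\le2^{-\lfloor(N-T)/L\rfloor}\le4\cdot2^{-N/L}.
\]

Let $x$ range over a $(1/m)$-net of $X$ with at most $Cm^n$ points. If $\osc h_{a+N}\le\delta/4$ at every point of the net, then $\Delta_{a,a+N}\le2(\delta/4+2\mu(1/m))\le\delta$. Thus
\[
\Prob(\Delta_{a,a+N}>\delta)\le\min\{1,A2^{-N/L}\},\qquad A=Cm^n\ge2 .
\]
Since $\min\{1,v\}\le v^{1/\log_2A}$ and $\log_2A\le Cm$, \eqref{e:forget} holds with $c(\delta)=c\,\delta^4m^{-6n-17}$. In the H\"older case, $m\le C\delta^{-1/\alpha}$.
\end{proof}

Section~\ref{s:two} shows that the factor $\eps^2$ is sharp. On a finite state set, the same argument shows that the undiscounted Bellman recursion is a contraction on average.

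\begin{corollary}\label{c:finite}
If Condition~\ref{c:ctrl} holds and $X$ is finite, then $\E\Delta_{a,a+N}\le Ce^{-c\eps^2N}$ for $N\ge T$, with constants that also depend on $X$.
\end{corollary}

\begin{proof}
Cosine polynomials form an algebra that separates points. Hence, for some fixed $m$, those of degree at most $m$ interpolate every function on $X$. Fix a level $\sigma$. In Step~2 above, let $g_k$ interpolate the indicator of $\{h_k>\sigma\}$.

By \eqref{e:sep}, each term of the sum in \eqref{e:lower} is non-negative, and it equals $1$ on the event $\{\min h_b\le\sigma<\max h_b\}$. The conditional probability of this event is therefore at most $C(\theta+1/(\theta\eps\sqrt L))$. This is at most $1/2$ for a small $\theta$ and $L=\lceil C\eps^{-2}\rceil$. Integrating over $\sigma\in[\min h_j,\max h_j]$ gives
\[
\E[\osc h_{j+L}\mid\zeta_k,\ k<j]\le\tfrac12\osc h_j .
\]
Iterate this inequality and sum over the pairs $x,x'$.
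\end{proof}

\subsection{Lyapunov-like function and its properties}

The linear part of \eqref{e:noise} makes minima non-degenerate. The following lemma is Alexandrov's sliding-paraboloid argument \cite{cc}. A related estimate is used in \cite{kz}.

\begin{lemma}\label{l:growth}
Let $H$ be lower semicontinuous on a compact set $Z\subset[-1,1]^D$, and not identically $\infty$. Let $\eta$ be uniform on $[-\eps,\eps]^D$, and put $H_\eta(z)=H(z)+\eta^\top z$. For each $\kappa>0$, with probability at least $1-2D\kappa/\eps$ there is $\hat z\in Z$ such that
\begin{equation}\label{e:growth}
H_\eta(z)\ge H_\eta(\hat z)+\kappa|z-\hat z|^2\qquad\text{for all }z\in Z .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $2\kappa<\eps$. For $\eta'\in[-\eps+2\kappa,\eps-2\kappa]^D$, choose a minimizer $\hat z$ of $H_{\eta'}(z)-\kappa|z|^2$. Put $\eta=\eta'-2\kappa\hat z\in[-\eps,\eps]^D$. Then
\[
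H_\eta(z)=\big[H_{\eta'}(z)-\kappa|z|^2\big]+\kappa|z-\hat z|^2-\kappa|\hat z|^2,
\]
so \eqref{e:growth} holds for this $\eta$.

Comparing two such minimizers gives $(\eta'_1-\eta'_2)^\top(\hat z_1-\hat z_2)\le0$, whence $|\eta_1-\eta_2|\ge|\eta_1'-\eta_2'|$. The set of $\eta$ satisfying \eqref{e:growth} is closed, and it contains the image of a cube of side $2\eps-4\kappa$ under this expanding map. Its probability is thus at least $(1-2\kappa/\eps)^D$.
\end{proof}

By Theorem~\ref{t:forget} and monotonicity, almost surely $\Delta_{k,b}\to0$ as $b\to\infty$, for every $k$. Lemma~\ref{l:osc} then shows that
\[
V_k(x)=\lim_{b\to\infty}\big[S_{k,b}(x,y_b)-S_{k,b}(o,y_b)\big]
\]
exists uniformly in $x$ and does not depend on the sequence $(y_b)$. The function $V_k$ has modulus $\mu$ and depends only on the $\zeta_j$ with $j>k$. Passing to the limit in \eqref{e:dp} gives constants $v_k$ such that
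\begin{equation}\label{e:bellman}
V_k(x)+v_k=\min_{y\in X}\big[\Lambda_k(x,y)+\zeta_{k+1}(y)+V_{k+1}(y)\big].
\end{equation}

The optimal solutions are exactly the trajectories that attain this minimum at every step. Indeed, such trajectories are minimal by summation of \eqref{e:bellman}, and the converse follows by taking $y_b=x_b$ in the limit above. In particular, optimal solutions exist from every state at every time.

Let $\bar x$ be an optimal solution with $\bar x_0=o$. For $k\ge T$, define
\[
Y_k=W_k+\zeta_k+V_k-\min_X(W_k+\zeta_k+V_k),\qquad W_k=S_{0,k}(o,\cdot).
\]
This is the analogue of the function $V^\star+W$ of \cite{source}, with the cost-to-come in place of the detectability certificate. The same construction appears in \cite{kz,ikz}.

\begin{proposition}\label{p:lyap}
There are random variables $\kappa_k>0$ such that the following hold almost surely for $k\ge\tau\ge T$.
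\begin{itemize}
\item[(i)] For all $x\in X$, $\ \kappa_k|x-\bar x_k|^2\le Y_k(x)\le2\mu(|x-\bar x_k|)+C|x-\bar x_k|$.
\item[(ii)] For every $\kappa>0$, the probability that $\kappa_k<\kappa$, conditionally on all the random variables except $\eta_k$, is at most $2n\kappa/\eps$.
\item[(iii)] Every optimal solution $x$ on $[\tau,\infty)$ satisfies $Y_k(x_k)\le Y_\tau(x_\tau)$. If $k\ge\tau+T$, it also satisfies $Y_k(x_k)\le\Delta_{\tau,k}$.
\end{itemize}
\end{proposition}

\begin{proof}
If $x$ is optimal on $[j,\infty)$ and $k>j$, then \eqref{e:bellman} shows that $x_k$ minimizes $S_{j,k}(x_j,\cdot)+\zeta_k+V_k$. Taking $x=\bar x$ and $j=0$ gives $Y_k(\bar x_k)=0$. The upper bound in (i) follows from the moduli of $W_k$, $\zeta_k$ and $V_k$.

Let $\kappa_k$ be the supremum of the constants for which the lower bound in (i) holds (put $\kappa_k=\infty$, with $\infty\cdot0=0$, if $X$ is a single point). Neither $W_k$ nor $V_k$ depends on $\eta_k$. Lemma~\ref{l:growth} therefore gives (ii), and $\kappa_k>0$ almost surely.

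By \eqref{e:dp} and \eqref{e:bellman}, the minimum of $W_k+\zeta_k+V_k$ increases by exactly $v_k$ from time $k$ to time $k+1$. Its value along an optimal solution increases by at most $v_k$. This proves the first claim of (iii). For the second, $x_k$ minimizes $S_{\tau,k}(x_\tau,\cdot)+\zeta_k+V_k$, and $\osc(W_k-S_{\tau,k}(x_\tau,\cdot))\le\Delta_{\tau,k}$ by Lemma~\ref{l:osc}.
\end{proof}

\subsection{Global asymptotic stability}

\begin{theorem}\label{t:mean}
Suppose Condition~\ref{c:ctrl} holds, and let $\eps\in(0,1]$. There is $\beta\in\mathcal{KL}$ such that, for all $k\ge\tau\ge T$ and $r\ge0$,
\begin{equation}\label{e:mean}
\E\Big[\sup|x_k-\bar x_k|\Big]\le\beta(r,k-\tau).
\end{equation}
The supremum is over all optimal solutions on $[\tau,\infty)$ with $|x_\tau-\bar x_\tau|\le r$. If $\mu(r)\le Cr^\alpha$ and $k\ge\tau+T$, the left side is also at most
\[
C\eps^{-1/2}\big(\eps^2(k-\tau)\big)^{-1/(4q)},
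\]
with $q$ as in Theorem~\ref{t:forget}.
\end{theorem}

\begin{proof}
Put $\Delta_{\tau,k}=2\bar\mu+C$ when $k<\tau+T$, with $C$ large enough that this bounds $Y_k$. By Proposition~\ref{p:lyap},
\begin{equation}\label{e:path}
|x_k-\bar x_k|^2\le\kappa_k^{-1}\min\{2\mu(r)+Cr,\ \Delta_{\tau,k}\}.
\end{equation}
The variable $\Delta_{\tau,k}$ does not depend on $\eta_k$. By item (ii) of the same proposition, the conditional mean of $\kappa_k^{-1/2}$ is at most
\[
\int_0^\infty\min\{1,2n/(\eps u^2)\}\,du=\sqrt{8n/\eps}.
\]
The left side of \eqref{e:mean} is therefore at most
\[
\sqrt{8n/\eps}\ \min\big\{(2\mu(r)+Cr)^{1/2},\ \E\Delta_{\tau,k}^{1/2}\big\}.
\]
The first entry of this minimum is of class $\mathcal K$ in $r$. By Theorem~\ref{t:forget}, the second is bounded by a positive function of $k-\tau$ that decreases to zero. Bounding the minimum by the geometric mean gives $\beta$.

For the last claim, put $N=k-\tau$. The claim is trivial if $\eps^2N<1$. Otherwise apply \eqref{e:forget} with $\delta=(\eps^2N)^{-1/(2q)}$ to get
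\[
\E\Delta_{\tau,k}^{1/2}\le\delta^{1/2}+Ce^{-c(\eps^2N)^{1/2}}\le C(\eps^2N)^{-1/(4q)}.\qedhere
\]
\end{proof}

Theorem~\ref{t:mean} solves Problem~\ref{p:main} in the mean, uniformly in the initial time. It does not assert almost sure convergence.

\begin{remark}
The price of the perturbation is small. Over $N\ge T$ steps, the nominal cost of an optimal solution exceeds that of any trajectory from the same state by at most $\bar\mu+C\eps N$. Only a finite preview of the cost is needed to act nearly optimally. By Lemma~\ref{l:osc}, a receding-horizon controller with horizon $N>T$ and any continuous terminal cost attains the minimum in \eqref{e:bellman} to within $\Delta_{k+1,k+N}$.
\end{remark}

\section{Ensuring an exponential rate}\label{s:exp}

We now assume Condition~\ref{c:smooth}. Theorem~\ref{t:forget} brings all minimal trajectories into a thin tube, in which their difference solves a banded linear system. We show that the inverse of this system decays at a rate of order at least $\eps$.

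\subsection{The second variation}

\begin{lemma}\label{l:hess}
In the setting of Lemma~\ref{l:growth}, let $Z=[-1,1]^D$ and let $H$ be continuous. Let $I$ be a set of coordinates in which $H$ is of class $C^2$, with $|\partial_i^2H|\le K'$ for $i\in I$. Denote by $\hat z$ the almost surely unique minimizer of $H_\eta$.
\begin{itemize}
\item[(i)] For $\kappa\in(0,1/4]$, the probability that some $i\in I$ satisfies both $1-|\hat z_i|\le\kappa$ and $|\partial_iH_\eta(\hat z)|\le\kappa$ is at most $2(1+K')D\kappa/\eps$.
\item[(ii)] Let $Q$ be the Hessian of $H$ at $\hat z$ in the free coordinates $\mathcal F=\{i\in I:|\hat z_i|<1\}$. Then $Q$ is almost surely positive definite, and $\E\det(\mathrm{Id}+sQ^{-1})\le e^{sD/\eps}$ for all $s>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $i$ and the other coordinates of $\eta$, and consider the face $z_i=-1$. Suppose the event occurs near this face for two vectors $\eta$ and $\eta'$ with $\eta_i-\eta_i'=t>0$, and with minimizers $\hat z$ and $\hat z'$. Since $\hat z_i'-\hat z_i\le\kappa$,
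\[
H_{\eta'}(\hat z')\ge H_\eta(\hat z)-t\hat z_i-t\kappa .
\]
At the point obtained by increasing $\hat z_i$ by $2\kappa$, Taylor's formula shows that $H_{\eta'}$ is at most
\[
H_\eta(\hat z)+2(1+K')\kappa^2-t\hat z_i-2t\kappa .
\]
As $\hat z'$ is a minimizer, $t\le2(1+K')\kappa$. The bad values of $\eta_i$ thus lie in an interval of this length. Sum over the two faces and over $i$.

(ii) Positivity follows from \eqref{e:growth}. The function $M(\eta)=\min H_\eta$ is concave on $\R^D$, with supergradients in $[-1,1]^D$. For a small vector $v$, use as a competitor the point obtained by subtracting $Q^{-1}v_{\mathcal F}$ from the free coordinates of $\hat z$. This gives
\[
M(\eta+v)\le M(\eta)+v^\top\hat z-\tfrac12v_{\mathcal F}^\top Q^{-1}v_{\mathcal F}+o(|v|^2).
\]
So $-\nabla^2M\succeq Q^{-1}\oplus0$ almost everywhere. The subdifferential of the convex function $\Phi(\eta)=|\eta|^2/2-sM(\eta)$ maps $[-\eps,\eps]^D$ into $[-\eps-s,\eps+s]^D$. By (F3), $\E\det(\mathrm{Id}+sQ^{-1})\le(1+s/\eps)^D$.
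\end{proof}

The next lemma converts a bound on this determinant into decay. It combines the Combes--Thomas estimate \cite{ct} with subharmonicity, in the spirit of \cite{cs}.

\begin{lemma}\label{l:green}
Let $A$ be a real symmetric positive definite matrix with entries bounded by $K'$. Suppose each index $j$ carries an integer time $t_j$, with at most $d$ indices per time, and that $A_{jj'}=0$ when $|t_j-t_{j'}|>T$. Fix an index $i$, and let $v_j=0$ whenever $|t_j-t_i|<R$. Then, for $s\in(0,1]$,
\[
|(A^{-1}v)_i|\le\frac Cs\,\det(\mathrm{Id}+sA^{-1})\,e^{-c\sqrt s\,R}\,|v|,
\]
where $c$ and $C$ depend only on $K',d,T$.
\end{lemma}

\begin{proof}
The function $P(\omega)=\det(\mathrm{Id}+\omega A^{-1})\,((A+\omega)^{-1}v)_i$ is a polynomial, and $P(0)=(A^{-1}v)_i$. On the circle $\omega=se^{\mathrm i\varphi}$, the determinant has modulus at most $\det(\mathrm{Id}+sA^{-1})$, and $\|(A+\omega)^{-1}\|\le1/(s|\sin\varphi|)$.

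Let $E=\operatorname{diag}(e^{\alpha|t_j-t_i|})$ with $0<\alpha\le1/T$. The symmetric part of $E^{-1}AE$ is obtained by multiplying each nonzero entry of $A$ by a number in $[1,\cosh\alpha T]$. It thus differs from $A$ by at most $C\alpha^2$ in norm. Take $\alpha=c\sqrt s$ so that $C\alpha^2\le s/4$.

For $|\varphi|\le\pi/3$, the Hermitian part of $E^{-1}AE+\omega$ is then at least $s/4$. Since $E_{ii}=1$,
\[
|((A+\omega)^{-1}v)_i|=|((E^{-1}AE+\omega)^{-1}E^{-1}v)_i|\le(4/s)\,e^{-\alpha R}|v| .
\]
Finally, $\log|P(0)|$ is at most the mean of $\log|P|$ over the circle. We use the last bound on one third of the circle, and the integrability of $\log|\sin\varphi|$ on the rest.
\end{proof}

\subsection{Almost sure stability}

Put $\Pi(N,\delta)=\sup_a\Prob(\Delta_{a,a+N}>\delta)$. The next proposition shows that polynomially small coupling on two margins yields exponentially small coupling across the whole window.

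\begin{proposition}\label{p:window}
Suppose Condition~\ref{c:smooth} holds. For integers $N_0\ge T$ and $L\ge16T$, and for $\kappa\in(0,1/4]$,
\[
\Pi\big(2N_0+L,\ C\eps^{-2}e^{-c\eps L}\big)\le2\,\Pi(N_0,c\kappa^3)+CL\kappa/\eps+e^{-c\eps L}.
\]
\end{proposition}

\begin{proof}
Put $a'=a+N_0$, $b'=a'+L$ and $b=b'+N_0$. Collect the middle variables in
\[
z=(y_{a'},\dots,y_{b'+T-1})\in[-1,1]^D,\qquad D=(L+T)d .
\]
Let $G(z)$ be the least value of $J_{a,b}$ over the trajectories from $o$ to $o$ that contain $z$.

The first $d$ entries of $\eps\eta_k$ multiply $y_k$. Hence $G=H_\eta$, where $\eta$ collects these entries for $a'\le k<b'+T$, and $H$ does not depend on $\eta$. Let $I$ consist of the coordinates of $y_k$ for $a'+T\le k<b'$. These appear in neither $x_{a'}$ nor $x_{b'}$, so they enter $G$ only through $J_{a',b'}$. The function $J_{a',b'}$ has bounded derivatives of orders one to three, and couples only times at most $T$ apart.

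Fix small constants $c_1,c_2>0$ and put $s=c_2\eps^2$. By Lemmas~\ref{l:growth} and~\ref{l:hess} and Markov's inequality, the following all hold outside an event of probability $2\Pi(N_0,c_1\kappa^3)+CL\kappa/\eps+e^{-sD/\eps}$:
\begin{itemize}
\item[(a)] $\Delta_{a,a'}\le c_1\kappa^3$ and $\Delta_{b',b}\le c_1\kappa^3$;
\item[(b)] $G(z)\ge G(\hat z)+\kappa|z-\hat z|^2$ for all $z$, and hence $Q\succeq2\kappa\,\mathrm{Id}$;
\item[(c)] each $i\in I$ satisfies $1-|\hat z_i|>\kappa$ or $|\partial_iG(\hat z)|>\kappa$;
\item[(d)] $\det(\mathrm{Id}+2sQ^{-1})\le e^{3sD/\eps}$.
\end{itemize}

Assume (a)--(d). Let $z$ now come from any minimal trajectory on $[a,b]$, with arbitrary end states. By (a), $G(z)\le G(\hat z)+2c_1\kappa^3$. By (b), $|z-\hat z|\le\sqrt{2c_1}\,\kappa$. Take $c_1$ so small that, along the segment from $\hat z$ to $z$, the point and each $\partial_iG$ with $i\in I$ change by less than $\kappa$, and the Hessian in the coordinates $I$ changes by at most $\kappa$ in norm.

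Both $z$ and $\hat z$ satisfy the first-order conditions in the coordinates $I$, which do not involve the end states. We distinguish two cases.
\begin{itemize}
\item If $i\in\mathcal F$, then $\partial_iG(\hat z)=0$, so (c) gives $1-|\hat z_i|>\kappa$. Thus $|z_i|<1$ and $\partial_iG(z)=0$.
\item If $i\in I\setminus\mathcal F$, then (c) gives $\partial_iG(z)\ne0$. Thus $|z_i|=1$, and so $z_i=\hat z_i$.
\end{itemize}
Subtracting the first-order conditions in the coordinates $\mathcal F$ yields
\[
A\,(z-\hat z)_{\mathcal F}=v .
\]
Here $A$ is the Hessian in these coordinates averaged along the segment, so $A\succeq Q-\kappa\,\mathrm{Id}\succeq Q/2$. The vector $v$ comes from the coordinates outside $I$. It satisfies $|v|\le C$ and is supported on times $k<a'+2T$ and $k\ge b'-T$.

Let $j=a'+\lfloor L/2\rfloor$. The coordinates of $x_j$ are at time distance at least $L/4$ from the support of $v$. Write $\hat x_j$ for the state at time $j$ determined by $\hat z$. Lemma~\ref{l:green} and (d) give
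\[
|x_j-\hat x_j|\le\frac Cs\exp\Big(\frac{3sD}{\eps}-\frac{c\sqrt s\,L}4\Big).
\]
We have $L\le D\le2dL$. So the first term of the exponent is at most $6dc_2\eps L$, while the second is $-c\sqrt{c_2}\,\eps L/4$. For small $c_2$, the bound is at most $C\eps^{-2}e^{-c\eps L}$.

The functions $S_{a,j}$, $\zeta_j$ and $S_{j,b}$ are Lipschitz. Therefore, for all $x,y\in X$,
\[
\big|S_{a,b}(x,y)-S_{a,j}(x,\hat x_j)-\zeta_j(\hat x_j)-S_{j,b}(\hat x_j,y)\big|\le C\eps^{-2}e^{-c\eps L}.
\]
The same bound follows for $\Delta_{a,b}$.
\end{proof}

\begin{theorem}\label{t:exp}
Suppose Condition~\ref{c:smooth} holds. There are $\lambda,C>0$, depending only on $n,T,K$, and $p\ge2$, depending only on $n$, such that the following hold for all $\eps\in(0,1]$ and $\tau\ge T$.
\begin{itemize}
\item[(i)] Let $N\ge(C/\eps)^p$. With probability at least $1-\exp(-N^{1/p}/C)$, every optimal solution on $[\tau,\infty)$ satisfies
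\[
|x_k-\bar x_k|\le e^{-\lambda\eps(k-\tau)}\qquad\text{for all }k\ge\tau+N .
\]
\item[(ii)] Almost surely there is $M_\tau<\infty$ such that every optimal solution on $[\tau,\infty)$ satisfies
\[
|x_k-\bar x_k|\le M_\tau\,|x_\tau-\bar x_\tau|^{1/4}\,e^{-\lambda\eps(k-\tau)/2}\qquad\text{for all }k\ge\tau .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{t:forget} holds with $q=6n+21$. We apply Proposition~\ref{p:window} twice.

\emph{First application.} Let $t\ge1/\eps$. Take $L=\lceil C_1t/\eps\rceil$ and $\kappa=\eps/(C_1L)$, with $C_1$ a large constant. Then $C\eps^{-2}e^{-c\eps L}\le e^{-t}$, and the last two terms in the bound of Proposition~\ref{p:window} are each at most $1/10$.

Since $\kappa\ge ct^{-3}$, Theorem~\ref{t:forget} makes the first term at most $1/10$ for some $N_0\le Ct^{9q+2}$. Thus $\Pi(2N_0+L,e^{-t})\le1/e$. Consecutive windows are independent, and by Lemma~\ref{l:osc} one good window suffices. Using $\lceil t\rceil$ windows and putting $p=9q+4$, we obtain
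\begin{equation}\label{e:pass1}
\Pi(N,e^{-t})\le e^{-t}\qquad\text{whenever }t\ge C/\eps\text{ and }N\ge t^p .
\end{equation}

\emph{Second application.} Let $N\ge(C/\eps)^p$ with $C$ large. Take
\[
N_0=\lfloor N/3\rfloor,\qquad L=N-2N_0,\qquad t=N_0^{1/p},\qquad\kappa=e^{-t/4}.
\]
Then $c\kappa^3\ge e^{-t}$, $1/\eps\le t$ and $\eps L\ge t$. By \eqref{e:pass1}, the probability bound in Proposition~\ref{p:window} is at most $2e^{-t}+Ct^{p+1}e^{-t/4}+e^{-ct}$. The prefactor $C\eps^{-2}\le Ct^2$ is absorbed by halving the rate. Hence, for some $\lambda>0$,
\begin{equation}\label{e:pass2}
\Pi\big(N,e^{-4\lambda\eps N}\big)\le\exp(-cN^{1/p})\qquad\text{for }N\ge(C/\eps)^p .
\end{equation}

\emph{Proof of (i).} By Proposition~\ref{p:lyap},
\[
\Prob\big(\kappa_k<e^{-2\lambda\eps(k-\tau)}\big)\le(2n/\eps)\,e^{-2\lambda\eps(k-\tau)}.
\]
Outside this event and the event $\{\Delta_{\tau,k}>e^{-4\lambda\eps(k-\tau)}\}$, inequality \eqref{e:path} gives the required bound at time $k$. Sum the two probabilities over $k\ge\tau+N$, using \eqref{e:pass2} and $\eps(k-\tau)\ge(k-\tau)^{1/p}\ge1/\eps$. Enlarging $C$ gives (i).

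\emph{Proof of (ii).} By \eqref{e:pass2}, Proposition~\ref{p:lyap} and the Borel--Cantelli lemma, almost surely there is $M<\infty$ such that, for all $k\ge\tau$,
\[
\Delta_{\tau,k}\le Me^{-4\lambda\eps(k-\tau)},\qquad\kappa_k^{-1}\le M(k+1)^2 .
\]
Put $r=|x_\tau-\bar x_\tau|$. As $\mu$ is linear, bounding the minimum in \eqref{e:path} by the geometric mean gives
\[
|x_k-\bar x_k|^2\le CM^{3/2}(k+1)^2\,r^{1/2}e^{-2\lambda\eps(k-\tau)}.
\]
Half of the exponential absorbs the polynomial factor.
\end{proof}

Item (ii) solves Problem~\ref{p:main} almost surely. Its bound is exponential in time, but H\"older rather than linear in the initial error. We have not optimized $p$ or $q$, and we do not claim that the order $\eps$ of the rate is sharp.

\section{Examples}\label{s:ex}

The first example shows that the perturbation must depend on time and that Theorem~\ref{t:forget} is sharp. The second has hard input and state constraints. The last two revisit the plants of \cite{source} with costs that need not be detectable.

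\subsection{Two states}\label{s:two}

Let $X=\{-1,1\}$ and $x_{k+1}=u_k\in X$. Condition~\ref{c:ctrl} holds with $T=1$ for both costs below.

\emph{Time dependence is needed.} Let $\ell=1$ if $u=x$, and $\ell=0$ otherwise. Up to a constant, a time-invariant function of the state has the form $\vartheta x$. Up to end terms, it adds $\vartheta(x_k+x_{k+1})/2$ to the cost of each transition. A switch then costs $0$, and staying costs at least $1-|\vartheta|$. For every $|\vartheta|<1$, both alternating sequences are therefore optimal solutions, and they remain at distance $2$.

\emph{The order $\eps^{-2}$ is needed.} Let $\ell=1$ if $u\ne x$, and $\ell=0$ otherwise. The variables $\zeta_k(1)-\zeta_k(-1)$ are independent, centered and bounded by $C\eps$. Let $N\le c\eps^{-2}$. By Kolmogorov's inequality, with probability at least $1/2$ their sum over every subinterval of $(0,N)$ has absolute value at most $1/2$.

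On this event, compare a trajectory from $1$ to $-1$ having $j$ switches with the constant trajectory at $1$. It has $(j+1)/2$ sojourns at $-1$, each of which saves at most $1/2$. Its extra cost is thus at least $j-(j+1)/4\ge1/2$. Hence
\[
S_{0,N}(1,-1)\ge S_{0,N}(1,1)+\tfrac12,
\]
and symmetrically $S_{0,N}(-1,1)\ge S_{0,N}(-1,-1)+\tfrac12$. It follows that
\[
\Prob(\Delta_{0,N}\ge1)\ge\tfrac12\qquad\text{for }1\le N\le c\eps^{-2}.
\]
So the factor $\eps^2$ in Theorem~\ref{t:forget} and Corollary~\ref{c:finite} cannot be replaced by any function of larger order as $\eps\to0$.

\subsection{Constrained storage with an economic cost}

Let $x_{k+1}=x_k+u_k+\omega_k$, with $|x_k|\le1$, $|u_k|\le\bar u$, and a known inflow satisfying $|\omega_k|\le\bar\omega<\bar u$. Any two levels can be joined in $T=\lceil2/(\bar u-\bar\omega)\rceil$ steps.

The admissible sequences form a polyhedron in which only the right-hand side depends on $k$ and on the end states. By Hoffman's bound \cite{hoffman}, the distance to such a non-empty polyhedron is at most a fixed multiple of the constraint violation. Item (iii) of Lemma~\ref{l:suff} thus holds with a linear $\mu_2$. Theorems~\ref{t:forget} and~\ref{t:mean} apply with $\alpha=1$ to every stage cost that is Lipschitz uniformly in time, convex or not.

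\subsection{Non-holonomic integrator}

Write the plant as $\chi^+=\chi+u$ and $\psi^+=\psi+\chi\wedge u$, where $\chi,u\in\R^2$ and $\chi\wedge u=\chi_1u_2-\chi_2u_1$. We group three steps into one. The constraint $(\chi,\psi)\in[-1,1]^3$ and the perturbation apply at every third step. Let $\ell\ge|u|^2-C$ be bounded and Lipschitz on bounded sets, uniformly in time.

With $u_0+u_1+u_2=\varsigma$ fixed, the increment of $\psi$ is
\[
u_0\wedge u_1+(\chi+u_0+u_1)\wedge\varsigma .
\]
Its quadratic part in $(u_0,u_1)$ is indefinite. To change the increment by $\delta$, move in a direction where the quadratic part has the sign of $\delta$, oriented so that the linear part does not have the opposite sign. A displacement of size at most $C\sqrt{|\delta|}$ then suffices.

Hence any two states are joined by bounded inputs, the optimal inputs are bounded, and Condition~\ref{c:ctrl} holds with $T=1$ and $\mu(r)=C\sqrt r$. Theorems~\ref{t:forget} and~\ref{t:mean} apply to the sampled state.

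\subsection{Inverted pendulum}

Consider the Euler model
\[
z_1^+=z_1+hz_2,\qquad z_2^+=z_2+h(a_1\sin z_1-a_2z_2+a_3u),
\]
with $h,a_3>0$, an angle constraint $|z_1|\le\bar z$ and unconstrained torque. Put $y_k=z_1(k)/\bar z$. The state is an invertible linear function of $(y_k,y_{k+1})$, and the torque is a smooth function of $(y_k,y_{k+1},y_{k+2})$.

Condition~\ref{c:smooth} therefore holds with $d=1$ and $T=2$, for every $C^3$ stage cost whose derivatives are bounded on bounded sets uniformly in time. The tracking example of \cite{source} requires a reference that solves the plant equations. Theorem~\ref{t:exp} covers smooth tracking costs for any bounded reference, feasible or not, as well as costs with several competing wells.

\section{Conclusion}\label{s:concl}

For controllable problems on compact sets with a uniformly continuous steering cost, a small random time-dependent term in the stage cost can replace detectability. It decouples the ends of the horizon on the sharp time scale $\eps^{-2}$ and makes the optimal closed loop stable in the mean. For smooth problems in chain form, it gives almost sure stability with an exponential rate of order at least $\eps$. We leave open whether the polynomial bounds can have degrees independent of the dimension, and whether they hold for perturbations with a fixed finite number of modes.

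\end{document}
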